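# Optimality conditions for plasticity with inertia: a proof in the energy space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Walther's optimality conditions for the smoothed optimal control problem of elastoplasticity with linear kinematic hardening and inertia. The original argument uses $W^{1,p}$ estimates for nonlinear elasticity, two norm gaps and an abstract differentiability theorem for evolution equations. Here one estimate in the energy space treats the state equation, its linearization, the remainder and the adjoint equation. Square integrable controls are allowed. The published statement needs corrections, most notably to some signs and to the time regularity of one multiplier. We prove the corrected theorem and show by an explicit example that the printed one fails.

## 1 Introduction

The subject of this note is the optimal control problem

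$$
\left\{\quad
\begin{aligned}
\min\quad & \Psi_z(y)+\frac{\alpha}{2}\|f\|_{\mathfrak X_c}^2,\\
\text{s.t.}\quad & Q^{-1}\dot y+\mathcal A_s(y)=(0,f,0),\qquad y(0)=y_0,\\
& y=(u,v,q)\in H^1(\mathcal H),\qquad f\in\mathfrak X_c .
\end{aligned}\right.
\tag{1.1}
$$

Walther [13] obtains its constraint by smoothing the equations of small strain plasticity with inertia,

$$
\rho\ddot u-\operatorname{div}\mathbb C(\nabla^su-z)=f,\qquad \dot z\in A(q),\qquad q=\mathbb C\nabla^su-(\mathbb C+\mathbb B)z .
$$

Here $u$ is the displacement, $z$ the plastic strain, $f$ the volume force and $A$ the maximal monotone flow rule. Following an idea of Gröger [4], these equations are written as a first order inclusion for $u$, the velocity $v$ and $q$. The map $\mathcal A_s$ is a smoothed Yosida approximation of the operator in that inclusion. Sections 2 and 3 contain all definitions.

We first describe the earlier work. Optimality systems based on smoothing were derived for quasistatic plasticity in [8, 9] and for an abstract evolution variational inequality in [7]. For (1.1), the optimality system is the main result of [13], Theorem 4.14 there, which goes back to the thesis [12]. We know of no other proof. The argument in [13] extends the $W^{1,p}$ theory of [6] to parameter dependent problems. It then applies a theorem on superposition operators [3] across two norm gaps $2<\hat p<p$ to differentiate $\mathcal A_s$. The differentiability of the solution operator and the solvability of the adjoint equation are taken from [7].

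We never differentiate $\mathcal A_s$. Our proof rests on three observations.

1. The state equation is Lipschitz stable in the energy space when the pointwise constitutive law is changed.
2. The sum of a state and a linearized state solves the state equation exactly, for the tangent law. The Taylor remainder of the law is therefore needed only along linearized states, and there its arguments lie in a compact set.
3. Reversing time and velocity turns the adjoint equation into another instance of the state equation.

These devices have precedents. Comparing the solution with an approximate one built from the linearization is how directional differentiability is proved in [10, Theorem 12]; see also [10, Section 5.2] for a quasilinear operator treated by dominated convergence. For the passage from Gâteaux to Fréchet differentiability by means of a compact operator, see [1]. The symmetry in the third observation is a form of Onsager–Casimir reciprocity [2]. Our contribution is to show that they replace the machinery above. The result of [6] appears only in Section 3.3, where we recover the integrability of the state recorded in [13]. The derivation of the optimality system does not use it.

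The statement of [13, Theorem 4.14] is false as printed. We prove it with the corrections listed in Remark 4.4, for all data admitted there.

Section 2 fixes the setting and Section 3 treats the state equation. Section 4 contains the differentiability result and the optimality conditions. The counterexample to the printed statement is in Section 5.

## 2 Notation and Standing Assumptions

**Notation.** We fix $T>0$ and write $L^2(X)$, $L^\infty(X)$, $H^1(X)$ and $C(X)$ for the usual spaces of $X$-valued functions on $[0,T]$. Norms and scalar products without a subscript are those of $L^2(\Omega)$. The constant $C$ may depend on the fixed data below, but not on controls, states or the laws of Definition 3.1.

### Standing Assumptions

**Domain.** The set $\Omega\subset\mathbb R^d$, $d\in\mathbb N$, is a bounded Lipschitz domain. The Dirichlet boundary $\Gamma_D\subset\partial\Omega$ is closed and has positive measure, and $\Gamma_N=\partial\Omega\setminus\Gamma_D$.

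**Coefficients.** The density $\rho$ and the Yosida parameter $\lambda$ (called $\lambda_s$ in [13]) are positive constants. The tensors $\mathbb C,\mathbb B\in\mathcal L(\mathbb R^{d\times d}_s)$ are symmetric and coercive. We put

$$
\mathbb D=\mathbb B(\mathbb C+\mathbb B)^{-1}\mathbb C=(\mathbb B^{-1}+\mathbb C^{-1})^{-1},\qquad \mathbb E=\mathbb C(\mathbb C+\mathbb B)^{-1}.
$$

In particular, $\mathbb D$ is symmetric and coercive.

**Spaces and initial data.** Let

$$
V=H^1_D(\Omega;\mathbb R^d),\quad U=L^2(\Omega;\mathbb R^d),\quad Z=L^2(\Omega;\mathbb R^{d\times d}_s),\quad \mathcal H=V\times U\times Z,
$$

where the index $D$ means zero trace on $\Gamma_D$. By Korn's inequality, $V$ is a Hilbert space for $(u,\phi)_V=(\mathbb D\nabla^su,\nabla^s\phi)$, where $\nabla^s$ is the symmetric gradient. The space $\mathcal H$ carries the product scalar product. By Rellich's theorem, the embedding $V\hookrightarrow U$ and its adjoint $U\hookrightarrow V^*$ are compact. On $\mathcal H$ we also use the weaker norm

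$$
|h|_*=\|h_1\|_V+\|h_2\|_{V^*}+\|h_3\|\le C\|h\|_{\mathcal H}.
$$

The initial state is $y_0=(u_0,v_0,q_0)\in\mathcal H$.

**Operators.** We set $-\operatorname{div}=(\nabla^s)^*:Z\to V^*$ and

$$
G=\mathbb E^\top\nabla^s:V\to Z,\qquad Q=\operatorname{diag}(I,\rho^{-1}I,\mathbb C+\mathbb B),\qquad \Theta=\operatorname{diag}(I,-I,I).
$$

The operators $Q$ and $\Theta$ are commuting self-adjoint isomorphisms of $\mathcal H$. The smoothed resolvent of the flow rule, $R_s:\mathbb R^{d\times d}_s\to\mathbb R^{d\times d}_s$, is monotone, differentiable and Lipschitz continuous with constant $\ell$. Its derivative need not be continuous.

**Optimization problem.** The control space $\mathfrak X_c$ is a Hilbert space continuously embedded in $L^2(U)$, and $\alpha>0$. The functional $\Psi_z:L^2(\mathcal H)\to\mathbb R$ is Fréchet differentiable, as is implicit in [13, Theorem 4.14]. We identify $\Psi_z'(y)$ with its Riesz representative in $L^2(\mathcal H)$.

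## 3 State Equation

We study the state equation with a general law in place of $R_s$, so that the linearized and adjoint equations are covered as well.

### 3.1 Definition

**Definition 3.1 (Laws and resolvents).** Let $D$ be $\Omega$ or $(0,T)\times\Omega$. A *law* on $D$ is a map $N:D\times\mathbb R^{d\times d}_s\to\mathbb R^{d\times d}_s$ that is measurable in the first argument, is monotone and $\ell$-Lipschitz in the second, and has $N(\cdot,0)$ square integrable. Its superposition operator is also denoted by $N$.

For a law $N$ on $\Omega$ and $h\in\mathcal H$, let $e\in V$ be the solution (see Lemma 3.2) of

$$
(h_1+e,\phi)_V+\lambda^{-2}(e,\phi)+\big(N(Ge+h_3),G\phi\big)=\lambda^{-1}(h_2,\phi)\qquad\forall\phi\in V. \tag{3.1}
$$

We define

$$
\begin{gathered}
\mathcal T_N(h)=h_1+e,\qquad \mu_N(h)=Ge+h_3,\\
\mathcal R_N(h)=\big(h_1+e,\ e/\lambda,\ N(\mu_N(h))\big),\qquad \mathcal A_N=\lambda^{-1}(I-\mathcal R_N).
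\end{gathered}
$$

In terms of $w=\mathcal T_N(h)$, equation (3.1) reads

$$
-\operatorname{div}\Big(\mathbb D\nabla^sw+\mathbb E\,N\big(\mathbb E^\top\nabla^s(w-h_1)+h_3\big)\Big)=\frac{h_2}{\lambda}+\frac{h_1-w}{\lambda^2}. \tag{3.2}
$$

Thus $\mathcal A_s:=\mathcal A_{R_s}$ is the operator of [13, Definition 4.7].

### 3.2 Existence of a Solution

**Lemma 3.2 (Energy estimate).** *Equation (3.1) has a unique solution. For laws $N,\tilde N$ on $\Omega$, for $h,\tilde h\in\mathcal H$ and $\tilde\mu=\mu_{\tilde N}(\tilde h)$, we have*

$$
\|\mu_N(h)-\tilde\mu\|+\|\mathcal R_N(h)-\mathcal R_{\tilde N}(\tilde h)\|_{\mathcal H}
\le C\big(|h-\tilde h|_*+\|N(\tilde\mu)-\tilde N(\tilde\mu)\|\big). \tag{3.3}
$$

*Proof.* Write (3.1) as $P(e)=0$ with $P:V\to V$. The map $P$ is strongly monotone with constant $1$. It is Lipschitz with a constant $\Lambda\ge1$ independent of $N$ and $h$. Hence Zarantonello's map $I-\Lambda^{-2}P$ is a contraction, which gives existence and uniqueness.

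Let $e,\tilde e$ be the two solutions and split

$$
N(Ge+h_3)-\tilde N(\tilde\mu)=\big[N(Ge+h_3)-N(G\tilde e+h_3)\big]+\big[N(G\tilde e+h_3)-\tilde N(\tilde\mu)\big].
$$

The first bracket has nonnegative scalar product with $G(e-\tilde e)$ and norm at most $C\|e-\tilde e\|_V$. The second has norm at most $\ell\|h_3-\tilde h_3\|+\|N(\tilde\mu)-\tilde N(\tilde\mu)\|$. Subtracting the two equations and testing with $e-\tilde e$ therefore bounds $\|e-\tilde e\|_V$ by the right-hand side of (3.3). The definitions and the same splitting now give (3.3). ∎

**Proposition 3.3 (Existence and stability).** *For a law $N$ on $(0,T)\times\Omega$, a function $b\in L^2(\mathcal H)$ and an initial value in $\mathcal H$, the equation*

$$
Q^{-1}\dot y+\mathcal A_{N(t)}(y)=b \tag{3.4}
$$

*has a unique solution $y\in H^1(\mathcal H)$. Let $\tilde y$ be the solution for $(\tilde N,\tilde b)$ with the same initial value, and let $\tilde\mu=\mu_{\tilde N}(\tilde y)$. Then*

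$$
\|y-\tilde y\|_{H^1(\mathcal H)}\le C\big(\|b-\tilde b\|_{L^2(\mathcal H)}+\|N(\tilde\mu)-\tilde N(\tilde\mu)\|_{L^2(Z)}\big). \tag{3.5}
$$

*Proof.* For fixed $h$, the iterates of the above contraction, started at $0$, are measurable in $t$. Hence $t\mapsto\mathcal A_{N(t)}(h)$ is measurable. By (3.3), $\mathcal A_{N(t)}$ is Lipschitz on $\mathcal H$, uniformly in $t$. The choice $\tilde N=0$, $h=\tilde h=0$ in (3.3) gives $\|\mathcal A_{N(t)}(0)\|_{\mathcal H}\le C\|N(t,\cdot,0)\|$, which is square integrable. The Picard–Lindelöf theorem thus yields a unique solution.

Again by (3.3), for almost every $t$,

$$
\|\dot y-\dot{\tilde y}\|_{\mathcal H}\le C\big(\|y-\tilde y\|_{\mathcal H}+\|b-\tilde b\|_{\mathcal H}+\|N(\tilde\mu)-\tilde N(\tilde\mu)\|\big).
$$

Gronwall's inequality gives (3.5). ∎

**Definition 3.4 (Solution operator).** For $f\in L^2(U)$, let $\mathcal S_s(f)\in H^1(\mathcal H)$ be the solution of (3.4) with $N=R_s$, $b=(0,f,0)$ and initial value $y_0$.

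### 3.3 Higher Integrability

The statement of [13, Theorem 4.14] also records that the state takes values in

$$
\mathcal Y_p=W^{1,p}_D(\Omega;\mathbb R^d)\times U\times L^p(\Omega;\mathbb R^{d\times d}_s).
$$

We prove this for completeness. No argument in Section 4 depends on it.

In this subsection we assume, as in [13], that $\Omega\cup\Gamma_N$ is regular in the sense of Gröger [5]. We use the following result from [6, Theorem 1.1 and its proof].

> Given $0<m_1\le m_2$, there is $\bar p>2$ with the following property. Let $p\in[2,\bar p]$. Let $\Sigma(x,\tau)$ be measurable in $x$, strongly monotone in $\tau$ with constant $m_1$ and Lipschitz in $\tau$ with constant $m_2$, and let $\Sigma(\cdot,0)$ be bounded. Then $u\mapsto-\operatorname{div}\Sigma(\cdot,\nabla^su)$ is a bijection from $W^{1,p}_D$ onto $W^{-1,p}_D=(W^{1,p'}_D)^*$. Its inverse is Lipschitz, with a constant that depends on $\Sigma$ only through $m_1,m_2$.

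We take for $m_1$ the coercivity constant of $\mathbb D$, and $m_2=|\mathbb D|+\ell|\mathbb E|^2$. We decrease $\bar p$, if necessary, so that $1/\bar p\ge1/2-1/d$. Then $U\hookrightarrow W^{-1,p}_D$. This embedding is also needed in [13], where $h_2\in U$ serves as a right-hand side in $W^{-1,p}_D$.

**Proposition 3.5 (Integrability of the state).** *Let $p\in[2,\bar p]$, $y_0\in\mathcal Y_p$ and $y=\mathcal S_s(f)$. Then $y\in H^1(\mathcal Y_p)$ and $\mathcal T_{R_s}(y)\in H^1(W^{1,p}_D)$.*

*Proof.* Let $e,\tilde e$ solve (3.1) for $N=R_s$ and $h,\tilde h\in\mathcal Y_p$. Put $\delta=e-\tilde e$, $\tilde\mu=G\tilde e+\tilde h_3$ and

$$
\Sigma(x,\tau)=\mathbb D\tau+\mathbb E\big[R_s(\tilde\mu(x)+\mathbb E^\top\tau)-R_s(\tilde\mu(x))\big].
$$

Subtracting the two equations gives

$$
-\operatorname{div}\Sigma(\cdot,\nabla^s\delta)=\frac{h_2-\tilde h_2}{\lambda}-\frac{\delta}{\lambda^2}
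+\operatorname{div}\Big(\mathbb D\nabla^s(h_1-\tilde h_1)+\mathbb E\big[R_s(Ge+h_3)-R_s(Ge+\tilde h_3)\big]\Big).
$$

By (3.3) and the Lipschitz continuity of $R_s$, the right-hand side has $W^{-1,p}_D$ norm at most $C\|h-\tilde h\|_{\mathcal Y_p}$. We have $\Sigma(\cdot,0)=0$, and solutions in $V$ are unique. The quoted result therefore yields $\|\delta\|_{W^{1,p}}\le C\|h-\tilde h\|_{\mathcal Y_p}$. Applied to $\mathbb D\tau+\mathbb ER_s(\mathbb E^\top\tau)$, it also shows $\mathcal T_{R_s}(0)\in W^{1,p}_D$.

Thus $\mathcal T_{R_s}:\mathcal Y_p\to W^{1,p}_D$ and $\mathcal A_s:\mathcal Y_p\to\mathcal Y_p$ are Lipschitz. The Picard–Lindelöf theorem in $\mathcal Y_p$ gives the first claim. The second follows because a Lipschitz map into a reflexive space preserves $H^1$ regularity in time. ∎

## 4 Optimal Control

Problem (1.1) amounts to minimizing the reduced objective

$$
F_z(f)=\Psi_z(\mathcal S_s(f))+\frac\alpha2\|f\|^2_{\mathfrak X_c},\qquad f\in\mathfrak X_c .
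$$

### 4.1 Differentiability of the Solution Operator

Fix $f\in L^2(U)$ and put

$$
y=\mathcal S_s(f),\qquad \mu=\mu_{R_s}(y),\qquad M(t,x)=R_s'(\mu(t,x)).
$$

As a pointwise limit of difference quotients of $R_s$, the field $M$ is measurable and satisfies $|M\tau|\le\ell|\tau|$ and $M\tau:\tau\ge0$. Hence $M$ and its pointwise adjoint $M^*$ are linear laws.

**Proposition 4.1 (Fréchet differentiability).** *The map $\mathcal S_s:L^2(U)\to H^1(\mathcal H)$ is Fréchet differentiable at $f$, and $\eta=\mathcal S_s'(f)g$ is the solution of*

$$
Q^{-1}\dot\eta+\mathcal A_M\eta=(0,g,0),\qquad \eta(0)=0. \tag{4.1}
$$

*Proof.* By Proposition 3.3, equation (4.1) defines a bounded linear map $g\mapsto\eta$. Put $Kg=\mu_M(\eta)$.

*Step 1: $K:L^2(U)\to L^2(Z)$ is compact.* By (3.3),

$$
\|(Kg)(t)\|+\|\mathcal R_{M(t)}\eta(t)\|_{\mathcal H}\le C|\eta(t)|_* .
$$

With $(\mathcal Fg)(t)=\int_0^tg$, integration of (4.1) therefore gives

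$$
|\eta(t)|_*\le\rho^{-1}\|(\mathcal Fg)(t)\|_{V^*}+C\int_0^t|\eta|_* .
$$

Gronwall's inequality yields $\|Kg\|_{L^2(Z)}\le C\|\mathcal Fg\|_{C(V^*)}$. For $\|g\|_{L^2(U)}\le1$, the functions $\mathcal Fg$ are uniformly bounded and uniformly $\frac12$-Hölder with values in $U$. Since $U\hookrightarrow V^*$ is compact, the Arzelà–Ascoli theorem shows that $\mathcal F:L^2(U)\to C(V^*)$ is compact. Hence so is $K$.

*Step 2: the remainder.* Consider the tangent law $\tilde N(\tau)=R_s(\mu)+M(\tau-\mu)$. For $\varepsilon>0$ let $\tilde y=y+\varepsilon\eta$. Add (3.1) for $(R_s,y)$ and $\varepsilon$ times (3.1) for $(M,\eta)$. The result is (3.1) for $(\tilde N,\tilde y)$, so that

$$
\mu_{\tilde N}(\tilde y)=\mu+\varepsilon Kg,\qquad \mathcal A_{\tilde N}(\tilde y)=\mathcal A_s(y)+\varepsilon\mathcal A_M\eta .
$$

Thus $\tilde y$ solves (3.4) with law $\tilde N$, right-hand side $(0,f+\varepsilon g,0)$ and initial value $y_0$. By (3.5),

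$$
\frac1\varepsilon\|\mathcal S_s(f+\varepsilon g)-y-\varepsilon\eta\|_{H^1(\mathcal H)}\le C\,\omega_\varepsilon(Kg), \tag{4.2}
$$

where

$$
\omega_\varepsilon(\nu)=\Big\|\frac{R_s(\mu+\varepsilon\nu)-R_s(\mu)}{\varepsilon}-M\nu\Big\|_{L^2(Z)} .
$$

For fixed $\nu\in L^2(Z)$, dominated convergence with majorant $2\ell|\nu|$ gives $\omega_\varepsilon(\nu)\to0$ as $\varepsilon\to0$. All $\omega_\varepsilon$ are $2\ell$-Lipschitz, so the convergence is uniform on compact sets. By Step 1, the right-hand side of (4.2) tends to zero uniformly for $\|g\|_{L^2(U)}\le1$. ∎

### 4.2 Optimality Conditions

It remains to identify the adjoint of $\mathcal A_M$.

**Lemma 4.2 (Reciprocity).** *For a linear law $M$ on $\Omega$, we have $(\mathcal R_M)^*=\Theta\mathcal R_{M^*}\Theta$, and hence $(\mathcal A_M)^*=\Theta\mathcal A_{M^*}\Theta$.*

*Proof.* Let $e$ and $e^*$ solve (3.1) for $(M,h)$ and $(M^*,k)$, respectively. Using first the definition of $\mathcal R_M$ and then the equation for $e^*$ tested with $e$, we get

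$$
\begin{aligned}
(\mathcal R_Mh,\Theta k)_{\mathcal H}
&=(h_1,k_1)_V+(Mh_3,k_3)+\big[(k_1,e)_V-\lambda^{-1}(k_2,e)+(M^*k_3,Ge)\big]\\
&=(h_1,k_1)_V+(Mh_3,k_3)-\big[(e,e^*)_V+\lambda^{-2}(e,e^*)+(MGe,Ge^*)\big].
\end{aligned}
$$

The last line is unchanged when $(M,h,e)$ and $(M^*,k,e^*)$ are exchanged. So it equals $(\mathcal R_{M^*}k,\Theta h)_{\mathcal H}$, which means $(\mathcal R_M)^*\Theta=\Theta\mathcal R_{M^*}$. ∎

**Theorem 4.3 (Optimality conditions; corrected form of [13, Theorem 4.14]).** *Let $\bar f\in\mathfrak X_c$, $\bar y=(\bar u,\bar v,\bar q)=\mathcal S_s(\bar f)$ and $\bar w=\mathcal T_{R_s}(\bar y)$. The functional $F_z$ is Fréchet differentiable, and*

$$
F_z'(\bar f)g=\big(\Psi_z'(\bar y),\mathcal S_s'(\bar f)g\big)_{L^2(\mathcal H)}+\alpha(\bar f,g)_{\mathfrak X_c}=0\qquad\forall g\in\mathfrak X_c \tag{4.3}
$$

*holds if and only if there is an adjoint state $(\varphi,\eta^*)\in H^1(\mathcal H)\times L^2(V)$ for which the following system is satisfied.*

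*State equation:*

$$
\begin{pmatrix}\dot{\bar u}\\ \dot{\bar v}\\ \dot{\bar q}\end{pmatrix}
=\frac1\lambda\begin{pmatrix}\bar w-\bar u\\ (\bar w-\bar u)/(\rho\lambda)-\bar v/\rho\\ (\mathbb C+\mathbb B)(\bar r-\bar q)\end{pmatrix}
+\begin{pmatrix}0\\ \bar f/\rho\\ 0\end{pmatrix},\qquad \bar y(0)=y_0, \tag{4.4a}
$$

$$
-\operatorname{div}(\mathbb D\nabla^s\bar w+\mathbb E\bar r)=\frac{\bar v}{\lambda}+\frac{\bar u-\bar w}{\lambda^2},\qquad
\bar r=R_s\big(\mathbb E^\top\nabla^s(\bar w-\bar u)+\bar q\big). \tag{4.4b}
$$

*Adjoint equation, with $M=R_s'\big(\mathbb E^\top\nabla^s(\bar w-\bar u)+\bar q\big)$:*

$$
-\begin{pmatrix}\dot\varphi_1\\ \dot\varphi_2\\ \dot\varphi_3\end{pmatrix}
=\frac1\lambda\begin{pmatrix}\eta^*-\varphi_1\\ (\varphi_1-\eta^*)/(\rho\lambda)-\varphi_2/\rho\\ (\mathbb C+\mathbb B)(r^*-\varphi_3)\end{pmatrix}
-Q\Psi_z'(\bar y),\qquad \varphi(T)=0, \tag{4.4c}
$$

$$
-\operatorname{div}(\mathbb D\nabla^s\eta^*+\mathbb Er^*)=-\frac{\varphi_2}{\lambda}+\frac{\varphi_1-\eta^*}{\lambda^2},\qquad
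r^*=M^*\big(\mathbb E^\top\nabla^s(\eta^*-\varphi_1)+\varphi_3\big). \tag{4.4d}
$$

*Gradient equation:*

$$
(\varphi_2,g)_{L^2(U)}=\alpha(\bar f,g)_{\mathfrak X_c}\qquad\forall g\in\mathfrak X_c. \tag{4.4e}
$$

*The adjoint state is unique, and $\eta^*\in L^\infty(V)$. In particular, every local minimizer of $F_z$ satisfies (4.4) with exactly one adjoint state.*

*Proof.* By (3.2), equations (4.4a,b) restate the definitions of $\bar y$ and $\bar w$. Likewise, (4.4d) is equivalent to

$$
\mathcal R_{M^*}\Theta\varphi=\big(\eta^*,\ (\eta^*-\varphi_1)/\lambda,\ r^*\big). \tag{4.5}
$$

By Lemma 4.2, equation (4.4c) then reads

$$
-Q^{-1}\dot\varphi+(\mathcal A_M)^*\varphi=-\Psi_z'(\bar y),\qquad\varphi(T)=0. \tag{4.6}
$$

For $\psi(t)=\Theta\varphi(T-t)$ this becomes

$$
Q^{-1}\dot\psi(t)+\mathcal A_{M(T-t)^*}\psi(t)=-\Theta\Psi_z'(\bar y)(T-t),\qquad\psi(0)=0,
$$

which is an instance of (3.4). Hence (4.4c,d) has exactly one solution for every $\bar f$. By (4.5) and (3.3), $\|\eta^*(t)\|_V\le C\|\varphi(t)\|_{\mathcal H}$, so $\eta^*\in L^\infty(V)$.

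Proposition 4.1 and the chain rule give the formula for $F_z'$ in (4.3). Let $\eta=\mathcal S_s'(\bar f)g$. We test (4.1) with $\varphi$, integrate by parts using $\eta(0)=\varphi(T)=0$, and insert (4.6):

$$
(\varphi_2,g)_{L^2(U)}=\big(-Q^{-1}\dot\varphi+(\mathcal A_M)^*\varphi,\eta\big)_{L^2(\mathcal H)}=-\big(\Psi_z'(\bar y),\eta\big)_{L^2(\mathcal H)} .
$$

Therefore $F_z'(\bar f)g=\alpha(\bar f,g)_{\mathfrak X_c}-(\varphi_2,g)_{L^2(U)}$, and (4.3) is equivalent to (4.4e). Finally, $F_z'$ vanishes at a local minimizer. ∎

Under the additional hypotheses of Proposition 3.5, we also have $\bar y\in H^1(\mathcal Y_p)$ and $\bar w\in H^1(W^{1,p}_D)$, as stated in [13].

**Remark 4.4 (Comparison with the printed statement).** Theorem 4.3 does not need Gröger regularity, initial data in $\mathcal Y_p$ with $p>2$, or controls in $H^1(U)$. All three are assumed in [13]. The conclusion printed there differs from ours in four respects.

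1. It has $(\bar w-\bar u)/\lambda$ and $(\eta^*-\varphi_1)/\lambda$ as the last terms of the two elliptic equations, and $\mathbb E$ instead of $\mathbb E^\top$ in $\bar r$. These are misprints, as the defining equation (3.2) shows.
2. It has $+\dot\varphi$ in (4.4c). The sign is lost there in the integration by parts.
3. It has $\eta^*-\varphi_1$ in the second row of (4.4c) and $+\varphi_2/\lambda$ in (4.4d). This amounts to omitting $\Theta$ from Lemma 4.2.
4. It asserts $\eta^*\in H^1(V)$.

The next section shows that this regularity can fail, and that the printed system can be unsolvable at a stationary control.

## 5 Examples

**A stationary control.** Let $d=1$, $\Omega=(0,\pi)$, $\Gamma_D=\partial\Omega$, $\rho=\lambda=1$ and $\mathbb C=\mathbb B=\frac12$. Then $\mathbb D=\frac14$, $\mathbb E=\frac12$ and $Q=I$. Take $y_0=0$, $\mathfrak X_c=H^1(U)$ and

$$
R_s(r)=1+\int_0^r\min\{1,|\xi|^{1/2}\}\,d\xi .
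$$

This function is increasing, $1$-Lipschitz and continuously differentiable. It is the resolvent of the bounded, continuous and monotone flow rule $A=R_s^{-1}-I$.

For $\bar f=0$ the state is $\bar u=\bar v=\bar w=0$ and $\bar q=\kappa(t)$, where $\dot\kappa=R_s(\kappa)-\kappa$ and $\kappa(0)=0$. We have $\frac23\le\dot\kappa\le1$ and $\dot\kappa(0)=1$. So $M=m(t)=R_s'(\kappa(t))$ is continuous, is positive for $t>0$, and satisfies $m(t)\sim\sqrt t$ as $t\to0$. Put

$$
\varphi=\big(0,0,(T-t)\cos x\big),\qquad \eta^*=a(t)\sin x,\qquad a(t)=-\frac{2(T-t)\,m(t)}{5+m(t)} .
$$

Substitution shows that (4.4d) holds with $r^*=m\,(a/2+T-t)\cos x$. Now choose

$$
\beta=\big(\eta^*,\,-\eta^*,\,r^*-\varphi_3+\dot\varphi_3\big),\qquad \Psi_z(y)=\tfrac12\|y-\bar y+\beta\|^2_{L^2(\mathcal H)} .
$$

These data satisfy the assumptions of [13, Theorem 4.14]. Since $\Psi_z'(\bar y)=\beta$, equation (4.4c) holds. Since $\varphi_2=0$, so does (4.4e). By Theorem 4.3, $F_z'(0)=0$ and $(\varphi,\eta^*)$ is the adjoint state.

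**Failure of $H^1$ regularity.** A function in $H^1(0,T)$ that vanishes at $0$ is $o(\sqrt t)$ as $t\to0$, by the Cauchy–Schwarz inequality. Here $a(t)\sim-\frac25T\sqrt t$. Hence $\eta^*\notin H^1(V)$.

**Failure of the printed system.** Suppose that $(\tilde\varphi,\tilde\eta,\tilde r)$ solves the adjoint and gradient equations printed in [13] for these data. The gradient equation forces $\tilde\varphi_2=0$. The first two rows of the printed evolution equation become

$$
\dot{\tilde\varphi}_1=\tilde\eta-\tilde\varphi_1-\eta^*,\qquad 0=\tilde\eta-\tilde\varphi_1+\eta^* .
$$

Thus $\dot{\tilde\varphi}_1=-2\eta^*$. Since $\tilde\varphi_1(T)=0$, $a(0)=0$ and $a<0$ on $(0,T)$, we obtain

$$
\tilde\eta(0)=\tilde\varphi_1(0)=2\int_0^T\eta^*\,dt\ne0 .
$$

The printed elliptic equation becomes $-(\frac14\tilde\eta_x+\frac12\tilde r)_x=-\eta^*$, and all its terms are continuous in time with values in $V^*$. At $t=0$ we have $\eta^*=0$, and $\tilde r=0$ because $m(0)=0$. This gives $\tilde\eta(0)=0$, a contradiction. So the printed system has no solution, even if $\tilde\eta\in H^1(V)$ is not required.

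**Cases with more time regularity.** Return to the setting of Theorem 4.3 and put $\zeta=G(\eta^*-\varphi_1)+\varphi_3\in L^\infty(Z)$. Estimate (3.3) for the laws $M(t')^*$ and $M(t)^*$ gives

$$
\|\eta^*(t')-\eta^*(t)\|_V\le C\big(\|\varphi(t')-\varphi(t)\|_{\mathcal H}+\|(M(t')-M(t))^*\zeta(t)\|\big).
$$

If $R_s$ is continuously differentiable, then $M(t')\to M(t)$ in measure as $t'\to t$, and dominated convergence gives $\eta^*\in C(V)$. This covers the smoothed von Mises rule of [13, Section 5]; see also [11] for optimality conditions in the quasistatic setting. If $M\in H^1(L^\infty(\Omega))$, the difference quotients of $\eta^*$ are bounded in $L^2(V)$, and $\eta^*\in H^1(V)$ does hold.
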